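\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{pb}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Hi}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Rate of Projected Incremental Proximal Passes\\
over Many Lipschitz Functions Is $1/(\sqrt N\log N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
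\maketitle

\begin{abstract}
The generalized forward-backward penalty method of Nimana and Petrot minimizes a sum of $m$ convex functions over the set of minima of a penalty function. Each of its passes applies the $m$ proximal maps in a fixed order with a common step size. We study how much can be gained by extrapolating between passes. Let each summand be $(G/m)$-Lipschitz, let a solution lie within distance $R$ of the initial point, and let the dimension be unrestricted. If $m\ge C\log^3N$, the best worst-case objective error of a method that makes $N$ passes from feasible points has exact order $GR/(\sqrt N\log N)$. The method may use adaptive steps, unlimited memory, randomization and all intermediate points of a pass. The same lower bound holds for deterministic methods that start their passes anywhere but use only the end points. These include inertial variants of the penalty method with arbitrary parameters, and for this class we prove an upper bound of order $GR/\sqrt{N\log N}$. Parallel evaluation of the same proximal maps is known to give $GR/N$. We also prove the corresponding bounds on the distance to the solution when the objective has a known strongly convex term.

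\medskip\noindent
\textbf{Keywords} Incremental proximal method $\cdot$ hierarchical optimization $\cdot$ forward-backward algorithm $\cdot$ oracle complexity

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Let $\Hi$ be a real Hilbert space. We consider the hierarchical problem
\begin{equation}\label{opt}
\begin{array}{ll}
\text{minimize} & F(x):=\sum_{i=1}^m f_i(x)+h(x)\\
\text{subject to} & x\in X:=\argmin g,
\end{array}
\end{equation}
where all functions are convex and each $f_i$ is $(G/m)$-Lipschitz. We have in mind a large number $m$ of data terms $f_i$ and a simple regularizer $h$. Examples are least absolute deviation regression and the generalized Heron problem, in which $f_i$ is the distance to a target set.

Nimana and Petrot \cite{NP} combined the splitting of Passty \cite{P79} with the penalty schemes of \cite{ACP,BC14}. For (\ref{opt}), their generalized forward-backward method with penalty term (GFBP) reads
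\begin{equation}\label{gfbp}
\psi_{0,k}=x_k-\alpha_k\nabla h(x_k)-\alpha_k\beta_k\nabla g(x_k),\qquad
\psi_{i,k}=\prox_{\alpha_kf_i}(\psi_{i-1,k}),\qquad x_{k+1}=\psi_{m,k}.
\end{equation}
We call the computation of $\psi_{1,k},\dots,\psi_{m,k}$ a \emph{pass}. They proved weak ergodic convergence, and strong convergence when the last summand is strongly convex. They distinguished their method from parallel schemes such as \cite{RFP} by its incremental use of the proximal maps. At the end of their Section 4 they proposed adding inertia to improve its behavior.

There is apparently much room for improvement. The standard analysis of incremental proximal methods \cite{B11} gives an objective error $O(GR/\sqrt N)$ after $N$ passes. If the $m$ proximal maps are instead evaluated at one common point, an accelerated gradient method applied to the Moreau envelopes \cite{N05} has error $O(GR/N)$ after $N$ rounds. Inertial penalty methods with a single backward step have been analyzed in \cite{BCCH,QPS}, with accelerated rates in \cite{BCCH}. For linear systems, Krylov extrapolation between passes is studied in \cite{HR}.

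The known lower bounds leave this gap open. The bound of order $GR/\sqrt N$ of Nemirovski and Yudin \cite{NY} concerns subgradients, and a proximal step can reveal much more than a subgradient. Woodworth and Srebro \cite{WS} treat unrestricted access to the individual proximal maps. Their lower bound for deterministic methods making $mN$ calls has order $GR/N$. Lower bounds such as those of \cite{SS} concern specific incremental algorithms without extrapolation. This leads to the following question.

\begin{pb}\label{question}
What is the smallest worst-case error of a method that accesses $f_1,\dots,f_m$ through $N$ passes and may perform arbitrary computations between them?
\end{pb}

We study two classes of methods, defined in Section \ref{sec:pre}. An \emph{endpoint method} is deterministic, starts each pass anywhere, and sees only its end point. GFBP and its inertial variants are of this kind, whatever their parameters. A \emph{projected method} may be randomized, starts each pass in $X$, and sees all its intermediate points. For $m\ge C\log^3N$ and unrestricted dimension, we prove the following bounds on the optimal worst-case error, up to absolute constants.
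\[
\begin{array}{l|cc}
 & \text{lower bound} & \text{upper bound}\\ \hline
\text{projected methods}\rule{0pt}{3ex} & GR/(\sqrt N\log N) & GR/(\sqrt N\log N)\\[2pt]
\text{endpoint methods} & GR/(\sqrt N\log N) & GR/\sqrt{N\log N}
\end{array}
\]
The upper bounds hold for every $m$. Thus the rate $1/\sqrt N$ can always be improved, but with many summands neither class can improve its exponent. For endpoint methods a gap of $\sqrt{\log N}$ remains.

For the lower bound, we split the function of Nemirovski and Yudin into summands in such a way that a pass with any step size reveals at most one new affine piece. This costs only a logarithmic factor in the Lipschitz constants. We then apply the usual resisting oracle and random rotation arguments \cite{NY,WS}. The logarithm in Lemma \ref{kernel} is the one known from triangular truncation \cite{KP}. The upper bound combines subgradient inequalities by means of a Zames--Falb multiplier \cite{ZF,LRP}, and it couples three sequences as in \cite{AT}. Its memory is a sum of geometric kernels, a device also used in \cite{Y25} for quadratic problems.

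Section \ref{sec:pre} fixes the model. Section \ref{sec:low} proves the lower bounds. Section \ref{sec:up} presents the method that gives the upper bounds.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural, and $B(x,R)$ is a closed ball. We use the following standard facts about continuous convex functions; see \cite{BC11}.

The map $\prox_{\alpha f}$ is nonexpansive, and $p=\prox_{\alpha f}(x)$ if and only if $x-p\in\alpha\partial f(p)$. In particular, $\|x-p\|\le\alpha L$ when $f$ is $L$-Lipschitz. If $f$ is a maximum of finitely many affine \emph{pieces}, then $\partial f(p)$ is the convex hull of the gradients of the pieces active at $p$. Hence deleting pieces that are inactive at $\prox_{\alpha f}(x)$ does not change this point.

If $z^+$ minimizes $f+\|\cdot-z\|^2/(2\eta)$ over a closed convex set $\Omega$, then
\begin{equation}\label{three}
f(z^+)-f(u)\le\frac{\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2}{2\eta}\qquad\forall u\in\Omega.
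\end{equation}

\begin{lemma}\label{brouwer}
For every $\xi\in\R^n$ and every real $n\times n$ matrix $Q$, there is a probability vector $\lambda$ supported on the indices that maximize $\xi_j-(Q\lambda)_j$.
\end{lemma}
\begin{proof}
Let $P$ be the projection onto the unit simplex. By Brouwer's theorem, $\lambda\mapsto P(\lambda+\xi-Q\lambda)$ has a fixed point. Such a point maximizes $\ip{\xi-Q\lambda}{\cdot}$ over the simplex.
\end{proof}

\begin{assumption}\label{ass}
The functions $f_i:\Hi\to\R$ are convex and $(G/m)$-Lipschitz, $h:\Hi\to\R$ is convex and continuous, and $X$ is nonempty, closed and convex.
\end{assumption}

We write $F^*$ for the optimal value of (\ref{opt}). The \emph{pass} from $y\in\Hi$ with step $\alpha>0$ is the sequence $\psi_0=y$, $\psi_i=\prox_{\alpha f_i}(\psi_{i-1})$, $i=1,\dots,m$.

\begin{definition}\label{methods}
A \emph{method with $N$ passes} knows $g$, $h$ and the constants of the problem, but not the $f_i$. For $k=1,\dots,N$ it chooses a point $y_k$ and a step $\alpha_k>0$, and receives an answer about the corresponding pass. It then outputs a point $\hat x$. Each choice is an arbitrary function of the earlier answers.
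\begin{itemize}
\item[(E)] For an \emph{endpoint method}, $y_k$ and $\hat x$ are arbitrary points of $\Hi$, and the answer is $\psi_m$.
\item[(P)] For a \emph{projected method}, $y_k$ and $\hat x$ belong to $X$, and the answer is $(\psi_1,\dots,\psi_m)$. The choices are measurable and may also depend on a random seed.
\end{itemize}
\end{definition}

\begin{remark}
Replace $x_k$ in the first formula of (\ref{gfbp}) by any function of $x_1,\dots,x_k$, and choose $\alpha_k,\beta_k$ by any rule based on these points. The result is an endpoint method. If $h=0$, $g=\frac12\dist^2(\cdot,X)$ and $\alpha_k\beta_k=1$, the forward step in (\ref{gfbp}) is the projection onto $X$. This explains the name of class (P).
\end{remark}

\section{Lower Bounds}\label{sec:low}

We first describe the idea. A proximal step on $\max_j\ip{e_j}{y}$ lowers the active piece until it ties with others, and so it can reveal many of the vectors $e_j$. We add auxiliary coordinates whose displacement lowers each piece by more than the preceding one. The matrix that describes this effect pairs the displacement so far with its latest increment. It need not be symmetric, and we obtain a suitable one by moving the auxiliary coordinates along a spiral. The spiral needs time to form. During that time the summands read an auxiliary copy of the relevant data instead of $y$.

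Fix integers $n\ge3000$ and $m\ge1000\log^3n$, and put
\[
\vartheta:=\frac\pi2\Big(1-\frac1{\log n}\Big).
\]
Then $\log n\ge8$, $\pi/3\le\vartheta<\pi/2$ and $\cos\vartheta\ge1/\log n$. We regard a complex Hilbert space as a real one by taking the real part of its inner product.

\begin{lemma}\label{kernel}
There are vectors $b_1,\dots,b_n$ in a complex Hilbert space $Z$ of complex dimension at most $n$ such that $\|b_j\|^2\le2\log n$ and the matrix
\[
Q_{jl}:=2\cdot\mathbf 1_{\{j=l\}}+22\ip{b_j}{e^{\ii\vartheta}b_l}
\]
satisfies, for all $j<n$ and all $l$,
\begin{equation}\label{Q}
Q_{j+1,l}-Q_{jl}\ge 22/n,\qquad Q_{nl}-Q_{1l}\le n.
\end{equation}
\end{lemma}
\begin{proof}
Let $a=2\vartheta/\pi$ and $r=1-1/n$. Write $(1-\zeta)^{-a}=\sum_{k\ge0}c_k\zeta^k$, so that $c_0=1$ and $0<c_k\le1$. Define
\[
b_j:=\Big(\sqrt8\,e^{\ii j/(2n)},\ \big(\sqrt{c_kr^k/k}\;e^{\ii kj/n}\big)_{k\ge1}\Big)\in\ell^2,
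\]
and let $Z$ be the complex span of these vectors. Then $\|b_j\|^2\le8-\log(1-r)\le2\log n$. This gives $Q_{nl}-Q_{1l}\le2+88\log n\le n$.

We have $\ip{b_j}{e^{\ii\vartheta}b_l}=q((j-l)/n)$, where
\[
q(s)=8\cos(\vartheta-s/2)+\sum_{k\ge1}\frac{c_kr^k}{k}\cos(\vartheta-ks).
\]
Differentiation gives
\[
q'(s)=4\sin(\vartheta-s/2)-\sin\vartheta+\operatorname{Im}K(s),\qquad
K(s):=e^{\ii\vartheta}(1-re^{-\ii s})^{-a}.
\]
For $|s|\le1$ we have $\sin(\vartheta-s/2)\ge1/2$. Since $1-re^{-\ii s}$ has positive real part, the argument of $K(s)$ lies in $(0,2\vartheta)$. Hence $q'\ge1+\operatorname{Im}K\ge1$ on $[-1,1]$. This proves the first inequality in (\ref{Q}) for $j\ne l$.

For $0\le s\le1/n$, the number $1-re^{-\ii s}$ has argument in $[0,\pi/4]$ and modulus at most $2/n$. So $K(s)$ has argument in $[\pi/6,\pi/2]$ and modulus at least $n^a/2=n/(2e)$. Thus $\operatorname{Im}K(s)\ge n/11$, and $22(q(1/n)-q(0))\ge2+22/n$. This settles the case $j=l$.
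\end{proof}

Next we define the weights of the summands. Put $\ep:=1/(mn^7)$, $\sigma_0:=\ep^8$ and
\[
\rho_i:=\min\Big\{\frac{\sigma_{i-1}}{\log^2n},\ \frac{12\sqrt{\sigma_{i-1}}}{m}\Big\},\qquad
\sigma_i:=\sigma_{i-1}+\rho_i\qquad(i\ge1).
\]
Let $J$ be the first index with $\sigma_J\ge\ep^6$, and let $I$ be the first index with $\sigma_I\ge1/2$. Since $\sigma_i\le2\sigma_{i-1}$, we have $\sigma_J\le2\ep^6$, $\sigma_I\le1$ and $1\le J<I$. Put $\hat\sigma_i:=\max\{\sigma_i-\sigma_J,0\}$.

\begin{lemma}\label{spiral}
We have $I+1\le m/2$. Moreover, there are $\tau_0,\dots,\tau_I>0$ and $W_0,\dots,W_I\in\mathbb C$ with $\tau_0=\ep^4$ and $|W_0|\le5\ep^4$ whose increments $\tau_i':=\tau_i-\tau_{i-1}$ and $W_i':=W_i-W_{i-1}$ satisfy
\begin{gather}
\tau_i'\tau_i=\rho_i(2-\hat\sigma_i),\qquad \overline{W_i'}\,W_i=22\rho_ie^{\ii\vartheta},\label{ident}\\
0\le\tau_i'\le2\rho_i/\sqrt{\sigma_i},\qquad |W_i'|\le\rho_i\sqrt{22\log n/\sigma_i}.\label{incr}
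\end{gather}
\end{lemma}
\begin{proof}
When the first term attains the minimum defining $\rho_i$, the value of $\log\sigma_i$ increases by at least $1/(2\log^2n)$. Up to index $I$ this happens at most $16\log^2n\,\log(mn^7)$ times. This number is at most $m/4-1$, because $m\ge1000\log^3n$ implies $(\log m)/m\le1/(500\log^2n)$. At every other step, $\sqrt{\sigma_i}-\sqrt{\sigma_{i-1}}\ge\rho_i/(3\sqrt{\sigma_{i-1}})=4/m$. There are at most $m/4$ such steps, so $I+1\le m/2$.

Let $\tau_i$ be the positive root of the first equation in (\ref{ident}). Then $\tau_i\ge\tau_{i-1}$ and $\tau_i^2\ge\tau_{i-1}^2+\rho_i$. Hence $\tau_i^2\ge\sigma_i$, which gives the first bound in (\ref{incr}).

Let $W_0=\sqrt{22\sigma_0\cos\vartheta}$, and suppose that $P:=|W_{i-1}|^2\ge22\sigma_{i-1}\cos\vartheta$. Put $\beta=22\rho_i$. Then $\beta\le P\cos\vartheta$. The function $s\mapsto s-2\beta\cos\vartheta+\beta^2/s$ is at most $P$ at $s=P+\beta\cos\vartheta$ and at least $P$ at $s=P+2\beta\cos\vartheta$. Choose $s$ between these points where it equals $P$, and set
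\[
W_i:=W_{i-1}/(1-\beta e^{-\ii\vartheta}/s).
\]
Then $|W_i|^2=s\ge22\sigma_i\cos\vartheta$ and $W_i'=\beta e^{-\ii\vartheta}W_i/s$. This gives the remaining claims by induction.
\end{proof}

We can now define the summands. Let $Y$ be a Euclidean space with orthonormal vectors $e_1,\dots,e_n$, let $\delta>0$, and put
\[
\xi_j(y):=\ip{e_j}{y}-j\delta.
\]
Let $U:=\R\times\R^n\times\R^n\times Z$, which has real dimension at most $4n+1$. Put $L_0:=96(\log n)/m$. For $(y,t,w,v,z)\in Y\oplus U$ define
\begin{align*}
\varphi_0&:=n^2\ep^4\max_{1\le l\le j\le n}\{\xi_l(y)+2lt+\ep^{-2}w_j\},\\
\varphi_i&:=\max_{1\le j\le n}\{-\rho_i\ep^{-2}w_j+\tau_i'v_j+\ip{W_i'b_j}{z}\}, &&1\le i\le J,\\
\varphi_i&:=\max_{1\le j\le n}\{\rho_i\xi_j(y)+\tau_i'v_j+\ip{W_i'b_j}{z}\}, &&J<i\le I,\\
\varphi_i&:=L_0\|(t,w,v,z)\|, &&I<i\le m-1.
\end{align*}
The \emph{$k$-truncated family} is obtained by deleting all pieces that contain some $\xi_j$ with $j>k$. It does not depend on $e_{k+1},\dots,e_n$. The next lemma is the main step.

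\begin{lemma}\label{chain}
The following statements hold.
\begin{itemize}
\item[(i)] Each $\varphi_i$ is convex and $L_0$-Lipschitz. There is $\kappa\in[1/3,2]$, depending only on $m$ and $n$, such that $\Phi:=\sum_i\varphi_i$ satisfies
\[
\Phi(y,u)\ge\Phi(y,0)=\kappa\max_j\xi_j(y)\qquad\forall (y,u)\in Y\oplus U.
\]
\item[(ii)] A pass that starts in $Y$ ends in $Y$, for the full family and for each truncated family.
\item[(iii)] Let $y\in Y$ and $1\le k<n$ satisfy $\xi_j(y)\le\xi_k(y)$ for all $j>k$. Then, for every $\alpha>0$, the pass through $\varphi_0,\dots,\varphi_{m-1}$ from $(y,0)$ coincides with the pass through the $k$-truncated family.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\sqrt{\sigma_i}\le\ep^2$ for $i\le J$ and $\sigma_i\le1$ for $i\le I$. By (\ref{incr}), for $1\le i\le I$ the gradient of each piece of $\varphi_i$ has norm at most
\begin{equation}\label{grad}
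(3+\sqrt{44}\log n)\rho_i/\sqrt{\sigma_i}\le8(\log n)\rho_i/\sqrt{\sigma_i}\le L_0.
\end{equation}
For $\varphi_0$ the bound is $4n^3\ep^2\le L_0$. The formula for $\Phi(y,0)$ holds with $\kappa=n^2\ep^4+\hat\sigma_I$. The inequality follows because at least half of the summands equal $L_0\|u\|$.

(ii) The first $I+1$ steps create a $U$-component of norm at most $(I+1)\alpha L_0$. Each later step reduces this norm by $\alpha L_0$ until it is zero. There are at least $I+1$ later steps.

(iii) Let $p_i$ be the point obtained after applying $\prox_{\alpha\varphi_i}$. We must show that no deleted piece of $\varphi_i$ is active at $p_i$. Only $i=0$ and $J<i\le I$ are concerned.

\emph{Step 1: the first summand.} Write $p_0=(y^0,t^0,w^0,0,0)$. There are probability weights $\pi_{lj}$ on the active pairs such that
\[
y^0=y-\alpha n^2\ep^4\sum_{l,j}\pi_{lj}e_l,\qquad
t^0=-2\alpha n^2\ep^4\sum_{l,j}l\pi_{lj},\qquad
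\zeta_j:=-\ep^{-2}w^0_j=\alpha n^2\sum_l\pi_{lj}.
\]
Put $\xi_l':=\xi_l(y^0)+2lt^0$. For $l>k$ we obtain
\begin{equation}\label{order}
\xi_k'-\xi_l'\ge-\alpha n^2\ep^4+2|t^0|>0.
\end{equation}
So a pair $(l,j)$ with $l>k$ has a smaller value than $(k,j)$ and is inactive.

Let $M_j:=\max_{l\le j}\xi_l'$ and $s:=\max_j(M_j-\zeta_j)$. We have $\zeta_j\ge0$, and $M_j-\zeta_j=s$ whenever $\zeta_j>0$. Therefore $\zeta_j+s=\max\{M_j,s\}$. The numbers $\zeta_j$ are thus nondecreasing, and their sum is $\alpha n^2$. Hence
\begin{equation}\label{depth}
M_n-s=\zeta_n\ge\alpha n.
\end{equation}

\emph{Step 2: $\zeta$ can replace $\xi'$.} By Lemma \ref{brouwer}, choose a probability vector $\lambda$ supported on the maximizers of $\xi_j'-\alpha(Q\lambda)_j$, and let $s'$ be the maximum. By (\ref{Q}), $(Q\lambda)_j$ increases with $j$. Hence $M_j-\alpha(Q\lambda)_j\le s'$ for all $j$. By (\ref{Q}) and (\ref{depth}),
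\[
s-\alpha(Q\lambda)_j\le M_n-\alpha(Q\lambda)_n\le s'.
\]
Thus $\zeta_j+s-\alpha(Q\lambda)_j\le s'$ for all $j$. Equality holds on the support of $\lambda$, since $\zeta_j+s\ge\xi_j'$. So $\lambda$ is also supported on the maximizers of $\zeta_j-\alpha(Q\lambda)_j$.

\emph{Step 3: a reference trajectory.} Put $y':=y^0+2t^0\sum_j je_j$, so that $\xi_j(y')=\xi_j'$. For $0\le i\le I$ define
\[
\chi_i:=\Big(y'-\alpha\hat\sigma_i\sum_l\lambda_le_l,\ t^0,\ w^0,\ -\alpha\tau_i\lambda,\ -\alpha W_i\sum_l\lambda_lb_l\Big).
\]
By (\ref{ident}), the value at $\chi_i$ of the $j$th piece of $\varphi_i$ is
\begin{equation}\label{values}
\rho_i\big(\zeta_j-\alpha(Q\lambda)_j\big)\quad\text{if }1\le i\le J,\qquad
\rho_i\big(\xi_j'-\alpha(Q\lambda)_j\big)\quad\text{if }J<i\le I.
\end{equation}
By Step 2, the $\lambda$-average $g_i$ of the gradients of these pieces belongs to $\partial\varphi_i(\chi_i)$. Hence $\chi_i=\prox_{\alpha\varphi_i}(\chi_i+\alpha g_i)$.

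For $i>J$, the point $\chi_i+\alpha g_i$ equals $\chi_{i-1}$. For $i\le J$, it differs from $\chi_{i-1}$ only in the $w$-component, by a vector of norm at most $\alpha\rho_i\ep^{-2}$. These norms sum to at most $2\alpha\ep^4$. Also $|t^0|\le2\alpha n^3\ep^4$, so $\|y'-y^0\|\le4\alpha n^{9/2}\ep^4$. Nonexpansiveness now gives, for all $i\le I$,
\begin{equation}\label{close}
\|p_i-\chi_i\|\le\|p_0-\chi_0\|+2\alpha\ep^4
\le\alpha\ep^4\big(4n^{9/2}+3+5\sqrt{2\log n}\big)\le\alpha n^5\ep^4.
\end{equation}

\emph{Step 4: the later pieces are inactive.} Let $J<i\le I$ and $j>k$. By (\ref{Q}), (\ref{order}) and (\ref{values}), the $j$th piece of $\varphi_i$ lies at least $22\alpha\rho_i/n$ below the $k$th at $\chi_i$. Here $\sqrt{\sigma_i}\ge\ep^3$. So by (\ref{grad}) and (\ref{close}), moving from $\chi_i$ to $p_i$ changes each piece by at most
\[
8(\log n)\rho_i\ep^{-3}\cdot\alpha n^5\ep^4\le\alpha\rho_i/n.
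\]
Hence the $j$th piece is inactive at $p_i$.
\end{proof}

From now on in this section we take
\begin{equation}\label{hard}
f_i:=\frac{G}{96\log n}\,\varphi_{i-1}\quad(i=1,\dots,m),\qquad
\kappa':=\frac{\kappa G}{96\log n}\in\Big[\frac{G}{288\log n},G\Big].
\end{equation}
These functions are $(G/m)$-Lipschitz. A common factor only changes the step size, so parts (ii) and (iii) of Lemma \ref{chain} apply to them.

\begin{lemma}\label{hide}
Let $N\le n/2$ and $R,\delta>0$. For each of the classes (E) and (P), there are a Euclidean space $\Hi$ and a compact convex set $X\subset B(0,R)$ with the following property. For every method of the class with $N$ passes, one can choose a decomposition $\Hi=Y\oplus U$ with $Y\cap B(0,R)\subset X$, and orthonormal $e_1,\dots,e_n\in Y$, such that on the functions (\ref{hard}) the output satisfies
\begin{equation}\label{blind}
\hat x\in Y,\qquad|\ip{e_j}{\hat x}|\le\delta/2\quad\forall j>N.
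\end{equation}
In class (P) this holds with probability at least $1/2$.
\end{lemma}
\begin{proof}
Write $y_{N+1}:=\hat x$. The hypothesis of Lemma \ref{chain}(iii) holds at $y_k$ if $y_k\in Y$ and
\begin{equation}\label{small}
|\ip{e_j}{y_k}|\le\delta/2\qquad\forall j\ge k.
\end{equation}

(E) Let $\Hi=\R^{6n}$ and $X=B(0,R)$. When the method proposes $(y_k,\alpha_k)$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and $e_1,\dots,e_{k-1}$. Run the $k$-truncated family from $(y_k,0)$ in the external sum $\Hi\oplus U$, and answer with the end point. By Lemma \ref{chain}(ii), this point is $y_k$ minus a linear combination of $e_1,\dots,e_k$. The coefficients depend only on $\alpha_k$ and on $\ip{e_j}{y_k}$, $j\le k$.

Once $\hat x$ is known, complete the orthonormal family by vectors $e_{N+1},\dots,e_n$ orthogonal to $y_1,\dots,y_{N+1}$. Embed $U$ isometrically in the orthogonal complement of all $y_k$ and $e_j$. This is possible because $(N+1)+n+(4n+1)\le6n$. Put $Y=U^\perp$. Then all $y_k$ lie in $Y$ and satisfy (\ref{small}). By Lemma \ref{chain}(iii), the answers given are the true answers for this instance.

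(P) Let $Y=\R^d$ with $d\ge n+8n^2R^2/\delta^2$, let $\Hi=Y\oplus U$, and let $X=Y\cap B(0,R)$. Choose $(e_1,\dots,e_n)$ uniformly among orthonormal families in $Y$. Consider an auxiliary run in which the $k$th pass uses the $k$-truncated family.

In this run, $y_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension $d-k+1$. Therefore $\mathbb E\ip{e_j}{y_k}^2\le R^2/(d-n)$. By Markov's inequality and a union bound over at most $n^2$ pairs, (\ref{small}) holds for all $k\le N+1$ with probability at least $1/2$. On this event, Lemma \ref{chain}(iii) shows by induction that the auxiliary run is the true run. By Fubini's theorem, some fixed family $(e_j)$ has the required property.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that the following holds for $N\ge2$, $m\ge C\log^3N$ and $G,R>0$. For each of the classes (E) and (P), there are a Euclidean space and a compact convex set $X$ with $0\in X\subset B(0,R)$ such that, with $h=0$ and $g=\frac12\dist^2(\cdot,X)$, every method of the class with $N$ passes has
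\[
F(\hat x)-F^*\ge\frac{c\,GR}{\sqrt N\log N}
\]
on some instance satisfying Assumption \ref{ass}. In class (P) this holds with probability at least $1/2$.
\end{theorem}
\begin{proof}
Take $n=\max\{2N,3000\}$. Then $n\le1500N$ and $\log n\le12\log N$, so $m\ge1000\log^3n$ for a suitable $C$. Apply Lemma \ref{hide} with $\delta=R/(4n^{3/2})$. The point $-Rn^{-1/2}\sum_je_j$ belongs to $X$, so $F^*\le-\kappa'R/\sqrt n$. By (\ref{blind}) and Lemma \ref{chain}(i),
\[
F(\hat x)\ge\kappa'\xi_n(\hat x)\ge-2\kappa'n\delta=-\kappa'R/(2\sqrt n).
\]
The difference is at least $GR/(576\sqrt n\log n)$.
\end{proof}

The same functions limit the speed of strong convergence under strong convexity.

\begin{theorem}\label{lowerstrong}
Let $\gamma>0$. In the setting of Theorem \ref{lower}, take instead $h=\frac\gamma2\|\cdot\|^2$ and $R=G/\gamma$. Then the statement holds with the conclusion
\[
\|\hat x-x^*\|^2\ge\frac{c\,G^2}{\gamma^2N\log^2N},
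\]
where $x^*$ is the unique solution of (\ref{opt}).
\end{theorem}
\begin{proof}
Take $n$ as before and $\delta=\kappa'/(2\gamma n^2)$. Put
\[
x^*:=\sum_ju_je_j,\qquad u_j:=-\frac{\kappa'}{\gamma n}+\delta\Big(j-\frac{n+1}2\Big)\le-\frac{3\kappa'}{4\gamma n}.
\]
All values $\xi_j(x^*)$ are equal, and $(-\gamma u_j/\kappa')_j$ is a probability vector. So $x^*$ minimizes $F$ over $Y$, and by Lemma \ref{chain}(i) over $\Hi$. It belongs to $X$ because $\|x^*\|\le\kappa'/\gamma\le R$. By (\ref{blind}), $\ip{e_j}{\hat x-x^*}\ge\kappa'/(2\gamma n)$ for at least $n/2$ indices $j$. Hence $\|\hat x-x^*\|^2\ge\kappa'^2/(8\gamma^2n)$.
\end{proof}

\begin{remark}
(i) These instances satisfy the hypotheses of \cite[Section 4]{NP}. The qualification condition holds because all $f_i$ are continuous. For $g=\frac12\dist^2(\cdot,X)$, the summability condition on the conjugate of $g$ reduces to $\sum_k\alpha_k/\beta_k<\infty$, which follows from the step size conditions imposed there.

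(ii) One may also treat $\frac\gamma2\|\cdot\|^2$ as an additional last summand, as in the strong convergence result of \cite{NP}. This multiplies the end point of a pass by the known factor $1/(1+\alpha\gamma)$. Theorem \ref{lowerstrong} therefore applies to that arrangement too.
\end{remark}

\section{Convergence Results for an Extrapolated Method}\label{sec:up}

The auxiliary notation of Section \ref{sec:low} is no longer used. Let Assumption \ref{ass} hold with any $m\ge1$. Suppose that $x^0\in X$ and $R>0$ are given and that $\Omega:=X\cap B(x^0,R)$ contains a solution of (\ref{opt}).

We describe two methods at once, indexed by $p\in\{1,2\}$. They give the summands the weights
\[
w_i:=1\quad\text{if }p=1,\qquad w_i:=1-\frac{i-1}{2m}\quad\text{if }p=2.
\]
The methods run in epochs $L=1,2,\dots$, and epoch $L$ has $T:=2^L$ passes. For $s=1,\dots,L$ put $\delta_s:=2^{s-L}$ and $q_s:=(1-\delta_s)/(1+\delta_s)$. With the convention $0^0=1$, define the memory kernel
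\[
\theta_j:=\sum_{s=1}^L\frac{s^{p-1}}{1+\delta_s}(1-q_s)q_s^{j-1}\quad(j\ge1),\qquad\Theta:=\sum_{j\ge1}\theta_j.
\]
For $1\le j<k\le T$ and $1\le k\le T$, respectively, put
\[
\mu_{kj}:=\nu_k\theta_{k-j}\nu_j,\qquad
\nu_k:=\frac{\min\{k,T+1-k\}}T,\qquad a_k:=3\nu_k,\qquad\Lambda_k:=a_k+\sum_{j<k}\mu_{kj}.
\]
Finally, let $A:=\sum_ka_k$, $\eta:=\Theta/54$ and $\alpha:=R/(3G\sqrt{\Theta T})$.

\begin{algorithm}\label{alg}
\textit{Initialization}: Make one pass from $x^0$ with step $R/G$, and set
\[
\ell_i:=f_i(\psi_i)+(G/R)\ip{\psi_{i-1}-\psi_i}{\cdot-\psi_i}\qquad(i=1,\dots,m).
\]
\textit{Iterative Step} (epoch $L$): Set $z_1:=x^0$ and $\tilde h:=h+\sum_i(1-w_i)\ell_i$. For $k=1,\dots,T$, make a pass $(\psi_{i,k})_i$ with step $\alpha$ from
\[
y_k:=\Lambda_k^{-1}\Big(a_kz_k+\sum_{j<k}\mu_{kj}x_j\Big).
\]
With $d_{i,k}:=\psi_{i-1,k}-\psi_{i,k}$ and $r_k:=\sum_iw_id_{i,k}$, compute
\begin{align*}
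z_{k+1}&:=\argmin_{z\in\Omega}\Big\{a_k\big(\ip{r_k}{z}+\alpha\tilde h(z)\big)+\frac{\|z-z_k\|^2}{2\eta}\Big\},\\
x_k&:=\Lambda_k^{-1}\Big(a_kz_{k+1}+\sum_{j<k}\mu_{kj}x_j\Big).
\end{align*}
At the end of the epoch, output $\bar x:=A^{-1}\sum_ka_kz_{k+1}$ and replace $\ell_i$ by $\ell_i^+:=w_i\ell_i'+(1-w_i)\ell_i$, where
\[
\ell_i':=A^{-1}\sum_ka_k\big(f_i(\psi_{i,k})+\alpha^{-1}\ip{d_{i,k}}{\cdot-\psi_{i,k}}\big).
\]
\end{algorithm}

\begin{remark}
Each $\ell_i$ is an affine minorant of $f_i$. Only its slope affects the iterates, so no function values are needed. All of $x_k,y_k,z_k,\bar x$ lie in $\Omega$, so the algorithm is a projected method. For $p=1$ we have $\tilde h=h$ and $r_k=y_k-\psi_{m,k}$, so it is also an endpoint method. Computing $z_{k+1}$ requires a proximal step for $h$ over $\Omega$. This involves only known data and is not counted.
\end{remark}

We regard $r=(r_k)_k$, $d_i=(d_{i,k})_k$ and similar sequences as elements of the Hilbert space $\Hi^T$. Matrices act on the index $k$, and a point of $\Hi$ is identified with a constant sequence. Let $M$ be the lower triangular matrix with diagonal entries $\Lambda_k$ and entries $-\mu_{kj}$ below the diagonal. Its row sums are $a_k$. Denote its column sums by $b_k$, so that $\sum_kb_k=A$.

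\begin{lemma}\label{mult}
The following statements hold in every epoch.
\begin{itemize}
\item[(i)] $\Theta\ge L^p/4$, $A\ge3T/4$, $0<b_k\le\Lambda_k$ and $\Lambda_k\ge\Theta a_k^2/9$.
\item[(ii)] $\ip{r}{Me}\le\frac14\ip{r}{Mr}+2\sum_k\Lambda_k\|e_k\|^2$ for every $e\in\Hi^T$.
\item[(iii)] With $S_i:=d_1+\dots+d_i$,
\[
\sum_{i=1}^mw_i\ip{d_i}{MS_i}\ge\tfrac14\ip{r}{Mr}-256\,T\alpha^2G^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first two bounds follow by direct summation. Also
\[
\sum_{j\ge1}j\theta_j=\sum_{s=1}^L\frac{s^{p-1}}{2\delta_s}\le T.
\]
Extend sequences by zero to $\mathbb Z$, and define $(Dv)_k:=\sum_{j\ge1}\theta_j(v_k-v_{k-j})$. Since $\nu$ is $(1/T)$-Lipschitz, $|(D\nu)_k|\le1$ and $|(D^*\nu)_k|\le1$. With $V:=\operatorname{diag}(\nu_k)$ we have
\begin{equation}\label{VDV}
M=VDV+\operatorname{diag}(c_k),\qquad c_k:=\nu_k\big(3-(D\nu)_k\big)\ge2\nu_k.
\end{equation}
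Hence $b_k=c_k+\nu_k(D^*\nu)_k>0$ and $\Lambda_k\ge\Theta\nu_k^2$. The bound $b_k\le\Lambda_k$ holds because $\mu_{kj}\ge0$.

(ii) For every $v\in\Hi^T$,
\[
2\ip{v}{Mv}=\sum_k(a_k+b_k)\|v_k\|^2+\sum_{j<k}\mu_{kj}\|v_k-v_j\|^2\ge0.
\]
Moreover, $(M^*r)_j=b_jr_j+\sum_{k>j}\mu_{kj}(r_j-r_k)$, and the coefficients here sum to $\Lambda_j$. The Cauchy--Schwarz inequality gives $\sum_j\|(M^*r)_j\|^2/\Lambda_j\le2\ip{r}{Mr}$. Now apply Young's inequality to $\ip{M^*r}{e}$.

(iii) Put $w_{m+1}:=0$ and $\pi_i:=w_i-w_{i+1}$. Then $\pi$ is a probability vector and $r=\sum_i\pi_iS_i$. Write $E_i:=\ip{S_i}{MS_i}$, $E_0:=0$ and $K:=(M-M^*)/2$. The symmetric part of $M$ is positive semidefinite. Therefore
\[
\ip{d_i}{MS_i}\ge\tfrac12(E_i-E_{i-1})+\ip{d_i}{KS_i},\qquad \sum_i\pi_iE_i\ge\ip{r}{Mr}.
\]
Since $\sum_iw_i(E_i-E_{i-1})=\sum_i\pi_iE_i$, it suffices to prove
\begin{equation}\label{skew}
\sum_i\|d_i\|\,\|KS_i\|\le\tfrac14\sum_i\pi_iE_i+256\,T\alpha^2G^2.
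\end{equation}
Note that $\|d_i\|\le\sqrt T\alpha G/m$.

For $0<\omega<\pi$, summing the geometric series shows that the Fourier symbol of $D$ is
\[
\hat D(\omega)=\sum_{j\ge1}\theta_j(1-e^{-\ii j\omega})=\sum_{s=1}^Ls^{p-1}\frac{t_s^2+\ii t_s}{1+t_s^2},\qquad t_s:=\frac{\tan(\omega/2)}{\delta_s}.
\]
Negative frequencies give the conjugate values. Let $l$ be the number of indices $s$ with $t_s\ge1$. Since $t_{s+1}=t_s/2$, the number $t_s/(1+t_s^2)$ is at most $2^{s-l}$ for $s\le l$ and at most $2^{l+1-s}$ for $s>l$.

If $p=1$, it follows that $|\operatorname{Im}\hat D|\le4$. By (\ref{VDV}) and $\nu_k\le1$, we get $\|K\|\le4$. The left side of (\ref{skew}) is then at most $4T\alpha^2G^2$.

If $p=2$, it follows that $|\operatorname{Im}\hat D|\le4(l+1)$, while $\operatorname{Re}\hat D\ge l(l+1)/4$. Hence $|\operatorname{Im}\hat D|^2\le128\operatorname{Re}\hat D+16$. Parseval's identity and (\ref{VDV}) give
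\[
\|KS_i\|^2\le128\ip{VS_i}{DVS_i}+16\|VS_i\|^2\le128E_i.
\]
Thus $\|d_i\|\,\|KS_i\|\le\frac14\pi_iE_i+128\|d_i\|^2/\pi_i$. Since $\pi_i\ge1/(2m)$, summation gives (\ref{skew}).
\end{proof}

For $p=2$, the decreasing weights provide the terms $\pi_iE_i$ that absorb the skew part of $M$. They also change the objective of an epoch. The minorants $\ell_i$ correct this from one epoch to the next.

\begin{lemma}\label{epoch}
Put $\ep_L:=450\,GR/\sqrt{2^LL^p}$. In epoch $L$, for every $u\in\Omega$,
\[
\sum_iw_if_i(\bar x)+\tilde h(\bar x)\le\sum_i\ell_i^+(u)+h(u)+\ep_L.
\]
\end{lemma}
\begin{proof}
By construction $(Mx)_k=a_kz_{k+1}$, so $\bar x=A^{-1}\sum_kb_kx_k$. Put $e_k:=y_k-x_k=a_k(z_k-z_{k+1})/\Lambda_k$. Lemma \ref{mult}(i) and $\eta=\Theta/54$ give
\begin{equation}\label{E}
\mathcal E:=\sum_k\Lambda_k\|e_k\|^2\le\frac1{6\eta}\sum_k\|z_{k+1}-z_k\|^2.
\end{equation}
We bound $\mathcal S:=\sum_iw_i\ip{d_i}{M(\psi_i-u)}$ from both sides.

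We have $(M(\psi_i-u))_k=a_k(\psi_{i,k}-u)+\sum_{j<k}\mu_{kj}(\psi_{i,k}-\psi_{i,j})$ and $d_{i,k}\in\alpha\partial f_i(\psi_{i,k})$. Hence
\begin{align*}
\ip{d_i}{M(\psi_i-u)}
&\ge\sum_ka_k\ip{d_{i,k}}{\psi_{i,k}-u}+\alpha\sum_{j<k}\mu_{kj}\big(f_i(\psi_{i,k})-f_i(\psi_{i,j})\big)\\
&=\alpha\sum_kb_kf_i(\psi_{i,k})-\alpha A\ell_i'(u).
\end{align*}
Next, $\|\psi_{i,k}-x_k\|\le\alpha G+\|e_k\|$ and $\alpha Gb_k\|e_k\|\le\alpha^2G^2b_k+\Lambda_k\|e_k\|^2$. Lipschitz continuity and Jensen's inequality therefore yield
\begin{equation}\label{below}
\mathcal S\ge\alpha A\sum_iw_i\big(f_i(\bar x)-\ell_i'(u)\big)-2A\alpha^2G^2-\mathcal E.
\end{equation}

On the other hand, $\psi_i=x+e-S_i$. By Lemma \ref{mult}(ii) and (iii),
\begin{align}
\mathcal S&=\ip{r}{M(x-u)}+\ip{r}{Me}-\sum_iw_i\ip{d_i}{MS_i}\nonumber\\
&\le\sum_ka_k\ip{r_k}{z_{k+1}-u}+2\mathcal E+256\,T\alpha^2G^2.\label{above}
\end{align}
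Summing (\ref{three}) over $k$, and using (\ref{E}) and the convexity of $\tilde h$, we get
\[
\sum_ka_k\ip{r_k}{z_{k+1}-u}+\alpha A\big(\tilde h(\bar x)-\tilde h(u)\big)\le\frac{R^2}{2\eta}-3\mathcal E.
\]
Combine this with (\ref{below}) and (\ref{above}), and divide by $\alpha A$. By Lemma \ref{mult}(i),
\[
\sum_iw_i\big(f_i(\bar x)-\ell_i'(u)\big)+\tilde h(\bar x)-\tilde h(u)
\le\frac{36R^2}{\alpha\Theta T}+344\,\alpha G^2\le\frac{225\,GR}{\sqrt{\Theta T}}\le\ep_L.
\]
Finally, $\sum_iw_i\ell_i'+\tilde h=\sum_i\ell_i^++h$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold, let $x^0\in X$, and let $B(x^0,R)$ contain a solution of (\ref{opt}). For $p\in\{1,2\}$, the output $\bar x_L$ of epoch $L$ of Algorithm \ref{alg} is feasible, is obtained after $2^{L+1}-1$ passes, and satisfies
\[
F(\bar x_L)-F^*\le26\,\ep_L.
\]
In particular, $N\ge2$ passes give an error $O(GR/\sqrt{N\log^pN})$, with an absolute constant.
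\end{theorem}
\begin{proof}
Let $\Delta_L:=F^*-\inf_\Omega(\sum_i\ell_i+h)\ge0$, with the minorants held after epoch $L$. In the initial pass, $\|u-\psi_i\|\le2R$ for all $u\in\Omega$. So initially $\ell_i\ge f_i-4GR/m$ on $\Omega$, and $\Delta_0\le4GR$.

Since $w_i\ge1/2$ and $f_i\ge\ell_i$, the left side in Lemma \ref{epoch} is at least
\[
\tfrac12F(\bar x_L)+\tfrac12\Big(\sum_i\ell_i+h\Big)(\bar x_L)\ge\tfrac12F(\bar x_L)+\tfrac12(F^*-\Delta_{L-1}).
\]
Taking the infimum over $u$ gives
\[
\Delta_L+\tfrac12\big(F(\bar x_L)-F^*\big)\le\tfrac12\Delta_{L-1}+\ep_L.
\]
Both terms on the left are nonnegative. By iteration, and since $L/j\le1+L-j$ for $1\le j\le L$, their sum is at most
\[
2^{-L}\Delta_0+\sum_{j=1}^L2^{j-L}\ep_j\le\ep_L+\ep_L\sum_{i\ge0}(1+i)2^{-i/2}\le13\,\ep_L.
\]
For the last claim, use the last completed epoch. If there is none, output a minimizer of $h$ over $\Omega$, whose error is at most $2GR$.
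\end{proof}

A standard restart argument gives the strongly convex case.

\begin{corollary}\label{upperstrong}
Let Assumption \ref{ass} hold, and let $h$ be $\gamma$-strongly convex. For $N\ge2$, there is a method with at most $N$ passes such that
\[
\|\hat x-x^*\|^2=O\Big(\frac{G^2}{\gamma^2N\log^pN}\Big)
\]
with an absolute constant. Here $p=1$ in class (E) and $p=2$ in class (P).
\end{corollary}
\begin{proof}
Start at the minimizer $x^0$ of $h$ over $X$. Adding the strong convexity inequalities for $h$ at $x^0$ and for $F$ at $x^*$ gives $\gamma\|x^0-x^*\|^2\le G\|x^0-x^*\|$. Put $R_L:=23400\,G/(\gamma\sqrt{2^LL^p})$. Then $\|x^0-x^*\|\le9R_1$ and $R_L\le3R_{L+1}$.

In stage $L=1,2,\dots$, run $L$ epochs of Algorithm \ref{alg} from the current point with radius $9R_L$. If this radius is valid, Theorem \ref{upper} gives
\[
\|\bar x_L-x^*\|^2\le\tfrac2\gamma\big(F(\bar x_L)-F^*\big)\le9R_L^2.
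\]
So the radius $9R_{L+1}$ is valid in the next stage. The first $L$ stages use fewer than $2^{L+2}$ passes. Output the result of the last completed stage, or $x^0$ if there is none.
\end{proof}

Together with Theorems \ref{lower} and \ref{lowerstrong}, these results answer Problem \ref{question} for projected methods with many summands.

\begin{corollary}
Let $N\ge2$ and $m\ge C\log^3N$. Under Assumption \ref{ass} and in unrestricted dimension, the optimal worst-case expected error of projected methods with $N$ passes has the following order, up to absolute constants:
\begin{itemize}
\item[(i)] $GR/(\sqrt N\log N)$ for $F(\hat x)-F^*$, if a solution lies within distance $R$ of a given feasible point;
\item[(ii)] $G^2/(\gamma^2N\log^2N)$ for $\|\hat x-x^*\|^2$, if $h$ is $\gamma$-strongly convex.
\end{itemize}
\end{corollary}

\section{Conclusions}

With $m\ge C\log^3N$ Lipschitz summands in high dimension, no deterministic choice of inertia, step sizes or penalty parameters based on the iterates of GFBP improves the worst-case rate $1/\sqrt N$ by more than a factor of order $\log N$. For projected methods, a factor of order $\log N$ is attained and is optimal. In this regime, an incremental pass is therefore polynomially weaker than a parallel round of the same proximal maps.

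For endpoint methods, our upper and lower bounds on the objective error differ by a factor $\sqrt{\log N}$. The lower bounds do not cover methods that both use the intermediate points and start passes outside $X$. Nor do they cover methods that reorder the summands or intervene within a pass. We have not optimized the constants, and we make no claim about the practical speed of Algorithm \ref{alg}.

\end{document}
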